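\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The exact linear rate of alternating minimization for non-smooth
quasi-strongly convex optimization in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study alternating minimization for the sum of a convex, quasi-strongly convex
function and a block-separable convex function on a product of two Banach spaces.
Both (2019) proved that each sweep multiplies the optimality gap by at most
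$(1-a_1)(1-a_2)$, where $a_i$ is the inverse condition number of block $i$. We
determine the exact worst-case factor when the assumptions on the smooth part hold
on the whole space. This includes every instance of Both's theorem with a
real-valued non-smooth part, and globally smooth, strongly convex functions under
arbitrary block constraints. The exact factor is $(1-\max\{a_1,a_2\})^2$ for general
norms. For the canonical product norm it is $[(1-a_1)(1-a_2)]^2$, the square of the
earlier bound. We also improve the bound when the assumptions hold only on the
feasible set. If $0<a_1\le a_2$, the update of the worse block then removes a
fraction $a_2/(1+\frac14\ln(a_2/a_1))$ of the gap to leading order, in place of
$a_1$. An example shows that this fraction, including the constant $\frac14$, is
optimal.
\end{abstract}

\section{Introduction}

Block coordinate descent minimizes a function over one group of variables at a time.
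Its linear convergence is known under strong convexity and under several weaker
conditions, such as the error bounds of Luo and Tseng~\cite{LT} and the growth
conditions of Necoara, Nesterov and Glineur~\cite{NNG}. With two blocks the method is
called \emph{alternating minimization}. We consider it for
\begin{equation}\label{problem}
 \min\left\{H(x)=f(x_1,x_2)+g_1(x_1)+g_2(x_2)\ \big|\ x=(x_1,x_2)\in\B_1\times\B_2\right\},
\end{equation}
with Banach spaces $\B_i$, a smooth convex function $f$, and convex functions $g_i$.

Let $\sigma$ be the convexity modulus of $f$ and $L_i$ the Lipschitz constant of its
$i$-th partial derivative. For smooth strongly convex problems in Euclidean spaces,
Beck and Tetruashvili~\cite{BT} obtained the factor $1-\sigma/\min\{L_1,L_2\}$ per
sweep. Both~\cite[Theorem~4.1]{Both} allowed non-smooth terms, quasi-strong convexity
and general norms, and proved
\begin{equation}\label{both}
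 H^k-H^\star\le\big[(1-a_1)(1-a_2)\big]^k\,(H^0-H^\star),
\end{equation}
where $a_i=\sigma\beta_i/L_i$ and $\beta_i$ compares the norm of the product space
with that of $\B_i$. Tupitsa, Dvurechensky, Gasnikov and Guminov~\cite{TDGG} derived
a factor of the same form from a proximal Polyak--\L ojasiewicz condition. Sharper
information is available for quadratic $f$, through the identity of Xu and
Zikatanov~\cite{XZ} and its extension to composite problems by Park~\cite{Park}, and
near a minimizer of a twice differentiable objective~\cite{Gao}. For general $f$, we
know of no global estimate better than~\eqref{both}.

In the proof of~\eqref{both}, each half-step uses the smoothness of the block that
moves. We show that the smoothness of the block that stays fixed contributes just as
much. This leads to the following results.
\begin{itemize}
 \item If the assumptions on $f$ hold on the whole space, the factor per sweep is
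 $(1-\max\{a_1,a_2\})^2$. For the canonical product norm, \emph{every half-step}
 achieves the factor that~\eqref{both} gives for a full sweep. The two bounds are
 attained for every $k$; see Section~\ref{sec:main}.
 \item Under the unchanged assumptions of~\cite{Both}, which concern only the feasible
 set, the worse block still inherits the rate of the better one up to a logarithm.
 We determine this logarithmic loss to leading order, and show that it disappears if
 $f$ is smooth outside the feasible set; see Section~\ref{sec:constrained}.
\end{itemize}

\section{The two-block model problem}

Write $\B=\B_1\times\B_2$ and $D=\dom g_1\times\dom g_2$. It will matter where the
assumptions on $f$ hold. We therefore fix convex sets $\Omega_i$ with
$\dom g_i\subset\Omega_i\subset\B_i$ and put $\Omega=\Omega_1\times\Omega_2$. The
setting of~\cite{Both} is $\Omega=D$.
\begin{itemize}
 \item[(P1)] $(\B_i,\|\cdot\|_i)$ is a real Banach space with dual norm
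 $\|\cdot\|_{i,\star}$, $i=1,2$.
 \item[(P2)] $\B$ carries a norm $\|\cdot\|$, and $\beta_i\ge0$ satisfy
 $\|x\|^2\ge\beta_i\|x_i\|_i^2$ for all $x\in\B$.
 \item[(P3)] $g_i:\B_i\to\R\cup\{\infty\}$ is proper and convex.
 \item[(P4)] $f:\B\to\R$ is convex, and Fr\'echet differentiable at every point of
 $\Omega$.
 \item[(P5)] There are $L_i\in(0,\infty]$ such that
 $\|\nabla_if(x)-\nabla_if(y)\|_{i,\star}\le L_i\|x_i-y_i\|_i$ whenever
 $x,y\in\Omega$ differ only in block $i$.
 \item[(P6)] The set $X$ of minimizers of~\eqref{problem} is non-empty. The minimum is
 $H^\star$.
\end{itemize}
For $x,y$ as in (P5), integration along the segment gives the usual descent inequality
\begin{equation}\label{descent}
 f(y)\le f(x)+\ip{\nabla_if(x)}{y_i-x_i}+\frac{L_i}2\|y_i-x_i\|_i^2 .
\end{equation}

\section{Alternating minimization}

The method requires solvable subproblems:
\begin{itemize}
 \item[(P7)] For every $x\in D$, the functions $H(\cdot,x_2)$ and $H(x_1,\cdot)$ attain
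 their minima.
\end{itemize}
As in~\cite{Both}, we start from $x^0\in D$ with
$x_2^0\in\operatorname{argmin}H(x_1^0,\cdot)$ and choose any
\[
 x_1^{k+1}\in\operatorname{argmin}H(\cdot,x_2^k),\qquad
 x_2^{k+1}\in\operatorname{argmin}H(x_1^{k+1},\cdot),\qquad k=0,1,\dots
\]
Put $x^{k+1/2}=(x_1^{k+1},x_2^k)$ and $H^n=H(x^n)$ for $n=0,\frac12,1,\dots$

Every half-step starts at a point that is optimal in one block and minimizes over the
other. By symmetry, it suffices to analyze updates of the first block. The next lemma
removes $g_1$ and $g_2$ from that analysis.

\begin{lemma}[Linearization at a half-step]\label{lem:linear}
Let $u=x^k$ and $v=x^{k+1/2}$. There is a function $F:\B\to\R$, differing from $f$ by
a continuous affine function, such that
\[
 F\le H-H^\star,\qquad F(v)=H(v)-H^\star,\qquad \nabla_1F(v)=0,\qquad \nabla_2F(u)=0.
\]
In particular, $F\le0$ on $X$, and $F(v)\le F(x_1,u_2)$ for all $x_1\in\B_1$.
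\end{lemma}

\begin{proof}
Compare $H(v)$ with $H(v_1+t(x_1-v_1),v_2)$, use the convexity of $g_1$, and let
$t\downarrow0$. This gives the first of the optimality conditions
\begin{align*}
 g_1(x_1)&\ge\ell_1(x_1):=g_1(v_1)-\ip{\nabla_1f(v)}{x_1-v_1},\\
 g_2(x_2)&\ge\ell_2(x_2):=g_2(u_2)-\ip{\nabla_2f(u)}{x_2-u_2}.
\end{align*}
The second follows in the same way from the optimality of $u_2$. Since $u_2=v_2$, the
convex function $F(x)=f(x)+\ell_1(x_1)+\ell_2(x_2)-H^\star$ has the stated properties.
\end{proof}

Thus an estimate $F(v)\le\rho F(u)$ with $\rho\ge0$ implies
$H^{k+1/2}-H^\star\le\rho(H^k-H^\star)$. Note that $F$ also satisfies (P5)
and~\eqref{descent}.

\section{Quasi-strongly convex case}\label{sec:main}

We use quasi-strong convexity~\cite{NNG} in the form of assumption (P8a)
of~\cite{Both}.
\begin{itemize}
 \item[(P8)] There is $\sigma>0$ such that every $x\in\Omega$ has a nearest point in
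 $X$ with respect to $\|\cdot\|$, and each such point $\bar x$ satisfies
 \[
  f(\bar x)\ge f(x)+\ip{\nabla f(x)}{\bar x-x}+\frac\sigma2\|x-\bar x\|^2.
 \]
\end{itemize}
From now on $a_i=\min\{1,\sigma\beta_i/L_i\}$. We call $(q_1,q_2)\in[0,1]^2$
\emph{admissible} if
\begin{equation}\label{admissible}
 \sigma\|x\|^2\ge q_1L_1\|x_1\|_1^2+q_2L_2\|x_2\|_2^2\qquad\text{for all }x\in\B.
\end{equation}
If $L_i=\infty$, we require $q_i=0$ and omit the corresponding term. By (P2), the
pairs $(a_1,0)$ and $(0,a_2)$ are always admissible. For the canonical product norm
$\|x\|^2=\|x_1\|_1^2+\|x_2\|_2^2$, with $\beta_1=\beta_2=1$, so is $(a_1,a_2)$.

\begin{theorem}[Exact linear rate under quasi-strong convexity]\label{thm:main}
Assume {\rm(P1)--(P8)}. Let $(q_1,q_2)$ be admissible, and let $\Omega_i=\B_i$ for
each $i$ with $q_i>0$. Then
\begin{equation}\label{half}
 H^{n+1/2}-H^\star\le(1-q_1)(1-q_2)\,(H^n-H^\star),\qquad n=0,\tfrac12,1,\dots
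\end{equation}
In particular, the following bounds hold for all integers $k\ge1$.
\begin{itemize}
 \item[\rm(i)] If $\Omega_j=\B_j$ for an index $j$ with $a_j=\max\{a_1,a_2\}$, then
 \[
  H^k-H^\star\le\big(1-\max\{a_1,a_2\}\big)^{2k}\,(H^0-H^\star).
 \]
 \item[\rm(ii)] If $\Omega=\B$ and $\|\cdot\|$ is the canonical product norm, then
 \[
  H^k-H^\star\le\big[(1-a_1)(1-a_2)\big]^{2k}\,(H^0-H^\star).
 \]
\end{itemize}
\end{theorem}

The condition $\Omega_i=\B_i$ is automatic if $g_i$ is real-valued. One may also take
$\Omega=\B$, for arbitrary $g_1,g_2$, if $f$ is strongly convex and block-smooth on all
of $\B$.

The proof needs two consequences of (P8). The first is its integrated form. The second
is Both's half-step estimate, whose short argument we include.

\begin{lemma}\label{lem:basic}
Assume {\rm(P1)--(P8)}, and let $F,u,v$ be as in Lemma~\ref{lem:linear}. For
$x\in\Omega$, $d=x-\bar x$ and $t\in(0,1)$,
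\begin{equation}\label{ray}
 F(x-td)\le(1-t)F(x)-\frac\sigma2t(1-t)\|d\|^2.
\end{equation}
Moreover, if $(q_1,0)$ is admissible, then
\begin{equation}\label{own}
 F(v)\le(1-q_1)F(u).
\end{equation}
\end{lemma}

\begin{proof}
For $s\in(0,1]$, the point $\bar x+sd$ lies in $\Omega$, and $\bar x$ is one of its
nearest points in $X$ by the triangle inequality. For
$\varphi(s)=F(\bar x+sd)-F(\bar x)$, (P8) therefore gives
$s\varphi'(s)-\varphi(s)\ge\frac\sigma2s^2\|d\|^2$. Hence
$\varphi(s)/s-\frac\sigma2s\|d\|^2$ is non-decreasing. Comparing $s=1-t$ with $s=1$ and
using $F(\bar x)\le0$ proves~\eqref{ray}.

For~\eqref{own} we may assume $q_1>0$. Take $d=u-\bar u$. Since $\nabla_2F(u)=0$ and
$F(\bar u)\le0$, (P8) gives
$\ip{\nabla_1F(u)}{d_1}\ge F(u)+\frac12q_1L_1\|d_1\|_1^2$. By~\eqref{descent},
$F(v)\le F(u_1-q_1d_1,u_2)\le(1-q_1)F(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
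Let $F,u,v$ be as in Lemma~\ref{lem:linear}. We show that
$F(v)\le(1-q_1)(1-q_2)F(u)$. For $q_2=0$ this is~\eqref{own}. The case $q_2=1$ follows
by a limit, because decreasing $q_2$ preserves admissibility. So let $0<q_2<1$, and put
\begin{equation}\label{theta}
 \theta=\frac{q_2}{q_1+q_2-q_1q_2}\in(0,1],
 \qquad\text{so that}\qquad q_2(1-\theta)=\theta q_1(1-q_2).
\end{equation}
With $\xi_1=\nabla_1F(u)$ and $\xi_2=\nabla_2F(v)$, the tangent planes of $F$ at $u$
and $v$ are
\[
 T_u(x)=F(u)+\ip{\xi_1}{x_1-u_1},\qquad T_v(x)=F(v)+\ip{\xi_2}{x_2-u_2}.
\]
Their average $M=(1-\theta)T_u+\theta T_v$ lies below $F$. We strengthen this
inequality twice and then evaluate it along the fixed block.

\emph{Step 1: smoothness of the moving block.} Suppose $q_1>0$, so that $\Omega=\B$.
For $x\in\B$ and $h\in\B_1$, convexity and~\eqref{descent} give
\begin{align*}
 M(x)+\theta(1-\theta)\ip{\xi_1}{h}
 &\le(1-\theta)F(x_1+\theta h,x_2)+\theta F(x_1-(1-\theta)h,x_2)\\
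 &\le F(x)+\theta(1-\theta)\frac{L_1}2\|h\|_1^2 .
\end{align*}
Optimizing over $h$ yields
\begin{equation}\label{step1}
 M+c\le F\quad\text{on }\B,\qquad c:=\frac{\theta(1-\theta)}{2L_1}\|\xi_1\|_{1,\star}^2 .
\end{equation}
If $q_1=0$, then $\theta=1$, and~\eqref{step1} holds with $c=0$ by convexity alone.

\emph{Step 2: quasi-strong convexity.} Let $x\in\Omega$ and $d=x-\bar x$.
Apply~\eqref{step1} at $x-q_2d$, then~\eqref{ray} with $t=q_2$, and
then~\eqref{admissible}. Since $M$ is affine with slope
$((1-\theta)\xi_1,\theta\xi_2)$, we obtain
\begin{align*}
 M(x)+c\le(1-q_2)F(x)
 &+q_2\Big[(1-\theta)\ip{\xi_1}{d_1}-\frac{(1-q_2)q_1L_1}2\|d_1\|_1^2\Big]\\
 &+q_2\Big[\theta\ip{\xi_2}{d_2}-\frac{(1-q_2)q_2L_2}2\|d_2\|_2^2\Big].
\end{align*}
The term containing $d_1$ vanishes if $q_1=0$. Otherwise, by Young's inequality
and~\eqref{theta}, it is at most
\[
 \frac{q_2(1-\theta)^2}{2(1-q_2)q_1L_1}\|\xi_1\|_{1,\star}^2=c .
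\]
Applying Young's inequality to the term containing $d_2$ as well, we arrive at
\begin{equation}\label{step2}
 M(x)\le(1-q_2)F(x)+\frac{\theta^2\|\xi_2\|_{2,\star}^2}{2(1-q_2)L_2}
 \qquad\text{for all }x\in\Omega.
\end{equation}

\emph{Step 3: smoothness of the fixed block.} As $\Omega_2=\B_2$, we may take
$x=(u_1,u_2+h)$ with any $h\in\B_2$. Since $\nabla_2F(u)=0$, we have
$F(x)\le F(u)+\frac{L_2}2\|h\|_2^2$. Thus~\eqref{step2} gives
\[
 (1-\theta)F(u)+\theta F(v)+\Big[\theta\ip{\xi_2}{h}-\frac{(1-q_2)L_2}2\|h\|_2^2\Big]
 \le(1-q_2)F(u)+\frac{\theta^2\|\xi_2\|_{2,\star}^2}{2(1-q_2)L_2}.
\]
The supremum of the bracket over $h$ equals the last term on the right. Therefore
\[
 F(v)\le\Big(1-\frac{q_2}\theta\Big)F(u)=(1-q_1)(1-q_2)F(u).
\]
This proves~\eqref{half}. Statements (i) and (ii) follow by applying it $2k$ times with
the admissible pairs listed after~\eqref{admissible}.
\end{proof}

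\begin{remark}[Polyak--\L ojasiewicz inequality]\label{rem:PL}
Let $g_1=g_2=0$, and let $\|\cdot\|$ be equivalent to the canonical product norm. Then
Theorem~\ref{thm:main} remains true if (P8) is weakened to
$\|\nabla f\|_\star^2\ge2\sigma(f-H^\star)$.

Indeed, now $F=f-H^\star$. For $q_1>0$ we have
$F(u)\le\|\xi_1\|_{1,\star}^2/(2q_1L_1)$ and
$F(v)\le F(u)-\|\xi_1\|_{1,\star}^2/(2L_1)$, which give~\eqref{own}. Step~2 only needs
\emph{some} vector $d$ satisfying~\eqref{ray}, and the standard error-bound argument
provides one. Fix $x$, $t$ and $\sigma'\in(0,\sigma)$, and put
$\lambda=\sqrt{\sigma'/2}$ and $\psi=\max\{\sqrt F-(1-t)\sqrt{F(x)},0\}$. By Ekeland's
principle~\cite{Ekeland}, some $y$ minimizes $\psi+\lambda\|\cdot-y\|$ and satisfies
$\psi(y)+\lambda\|x-y\|\le\psi(x)$. Wherever $\psi>0$ we have
$\|\nabla\psi\|_\star\ge\sqrt{\sigma/2}>\lambda$, so $\psi(y)=0$. For $d=(x-y)/t$ it
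follows that $F(x-td)\le(1-t)^2F(x)$ and $\frac{\sigma'}2\|d\|^2\le F(x)$. These
imply~\eqref{ray} with $\sigma'$ in place of $\sigma$. Use the pair
$\frac{\sigma'}\sigma(q_1,q_2)$ and let $\sigma'\uparrow\sigma$.
\end{remark}

\subsection{Comparison to the literature}

For real-valued $g_1,g_2$, Theorem~\ref{thm:main} needs no assumption beyond those
of~\cite[Theorem~4.1]{Both}. Bound (i) is never worse than~\eqref{both}, and it is
strictly better whenever $a_1,a_2<1$ are distinct. For example, if $L_2=\infty$, the
factor $1-a_1$ becomes $(1-a_1)^2$. Bound (ii) covers the Euclidean setting
of~\cite{BT} and halves the number of sweeps that~\eqref{both} requires for a given
accuracy. If $f$ is strongly convex and block-smooth on $\B$ with block moduli
$\mu_1,\mu_2$, the choice $\sigma\|x\|^2=\mu_1\|x_1\|_1^2+\mu_2\|x_2\|_2^2$ likewise
squares the factor $(1-\mu_1/L_1)(1-\mu_2/L_2)$ of~\cite[Theorem~4.1]{TDGG}.

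A similar squaring is known for the proximal gradient method with step size $1/L$. Its
exact factor under strong convexity is $(1-\sigma/L)^2$, by Taylor, Hendrickx and
Glineur~\cite{THG}. Recent work~\cite{PL} shows that, for certain step sizes, the
strongly convex rates of that method persist under the Polyak--\L ojasiewicz
inequality. Remark~\ref{rem:PL} is a counterpart for alternating minimization of convex
functions. Step~1 above is a symmetric version of the block cocoercivity inequality,
see Kamri et al.~\cite[Lemma~2.2]{KGHN}. The identities in~\cite{XZ,Park} are sharp for
each given quadratic form, whereas Theorem~\ref{thm:main} is sharp over a class of
non-quadratic functions, as we show next.

\subsection{Extremal example}

The worst case is the classical Gauss--Seidel iteration for a $2\times2$ system.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\sigma,L_1,L_2\in(0,\infty)$. For each of the following there is an unconstrained
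problem on $\R\times\R$ with the prescribed constants and $H^0>H^\star$ for which
equality holds at every step: estimate~\eqref{half}, for any
$(q_1,q_2)\in[0,1]^2\setminus\{0\}$; bound {\rm(i)}, for any $\beta_1,\beta_2\ge0$ with
$0<\max_i\sigma\beta_i/L_i\le1$; and bound {\rm(ii)}, if $\sigma\le\min\{L_1,L_2\}$.
\end{proposition}

\begin{proof}
Put $\rho=(1-q_1)(1-q_2)<1$, $g_1=g_2=0$, $x_1^0=1$, and
\[
 f(x)=\tfrac12\big(L_1x_1^2+L_2x_2^2\big)-\sqrt{\rho L_1L_2}\,x_1x_2,
 \qquad \sigma\|x\|^2=2f(x).
\]
Then (P5) and (P8) hold on $\R^2$. The pair $(q_1,q_2)$ is admissible because
\begin{equation}\label{square}
 2f(x)=q_1L_1x_1^2+q_2L_2x_2^2+\Big(\sqrt{(1-q_1)L_1}\,x_1-\sqrt{(1-q_2)L_2}\,x_2\Big)^2.
\end{equation}
If $x_2$ is optimal for $x_1$, then $L_2x_2^2=\rho L_1x_1^2$ and
$f(x)=\frac12(1-\rho)L_1x_1^2$. Minimizing over $x_1$ next gives the value
$\frac12(1-\rho)L_2x_2^2=\rho f(x)$. By symmetry, equality holds in~\eqref{half} for
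all $n$.

For (i), take $(q_1,q_2)=(\max\{a_1,a_2\},0)$. Then
$2f(x)\ge(1-\rho)L_ix_i^2\ge\sigma\beta_ix_i^2$, which is (P2). For (ii), take
$q_i=\sigma/L_i$. By~\eqref{square}, $f$ is then $\sigma$-strongly convex in the
Euclidean norm.
\end{proof}

In particular, \eqref{both} is already optimal if $a_1=a_2$ and nothing beyond (P2) is
known about the norm. This agrees with the numerical example in~\cite{Both}, where the
energy norms give $a_1=a_2$.

\section{Quasi-strongly convex case on the feasible set}\label{sec:constrained}

The proof of Theorem~\ref{thm:main} uses (P5) and (P8) at points that may be
infeasible. We now take $\Omega=D$, as in~\cite{Both}, with arbitrary constraints on
the two blocks.

\begin{theorem}[Linear rate under assumptions on the feasible set]\label{thm:constrained}
Assume {\rm(P1)--(P8)} with $\Omega=D$ and $L_1,L_2<\infty$. Suppose that the half-step
from $x^n$ to $x^{n+1/2}$ updates block $i$, and let $j$ be the other block. Then
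\[
 H^{n+1/2}-H^\star\le\min\Big\{1-a_i,\ 1-\frac{\gamma}{(1+\sqrt\gamma)^2}\Big\}(H^n-H^\star)
\]
for every $\gamma\in(0,1]$ that satisfies one of the following conditions:
\begin{itemize}
 \item[\rm(a)] $0<a_i\le a_j$ and $\gamma\le\dfrac{a_j}{1+\frac14\ln(a_j/a_i)}$;
 \item[\rm(b)] $\gamma\le q_1+q_2$ for an admissible pair with $q_j\le3q_i$;
 \item[\rm(c)] $\gamma\le q_1+q_2$ for an admissible pair, and {\rm(P4)} and {\rm(P5)}
 hold on all of $\B$.
\end{itemize}
\end{theorem}

The proof rests on a comparison of the half-step with an arbitrary feasible point. This
comparison does not use (P8).

\begin{lemma}\label{lem:compare}
Assume {\rm(P1)--(P7)} with $\Omega=D$ and $L_1,L_2<\infty$. Let $F,u,v$ be as in
Lemma~\ref{lem:linear}, let $w\in D$, and put
\[
 \delta=F(u)-F(v),\qquad E=F(v)-F(w),\qquad N_i=\sqrt{L_i}\,\|w_i-u_i\|_i .
\]
Then
\begin{equation}\label{compare}
 \tau E\le\delta+\frac{\tau^2}2\Lambda\qquad\text{for all }\tau\in(0,1]
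\end{equation}
holds with $\Lambda=N_1^2$, and with
\begin{equation}\label{logLambda}
 \Lambda=\frac{N_1^2}{4K}+\frac{3+\ln K}4N_2^2\qquad\text{for every }K\ge1.
\end{equation}
If {\rm(P4)} and {\rm(P5)} hold on $\B$, then~\eqref{compare} also holds with
$\Lambda=N_2^2$.
\end{lemma}

\begin{proof}
Since $\delta\ge0$, we may assume $E>0$. Consider the convex function
\[
 G(s,t)=F\big(u_1+s(w_1-u_1),\,u_2+t(w_2-u_2)\big).
\]
The square $[0,1]^2$ corresponds to points of $D$. For $s\in[0,1]$ put $m(s)=G(s,0)$ and
$r(s)=\partial_tG(s,0)$. Then $m\ge F(v)$, $r(0)=0$, and $m'$ is non-decreasing and
$N_1^2$-Lipschitz. The tangent plane of $G$ at $(s,0)$, evaluated at $(1,1)$, gives
\begin{equation}\label{tangent}
 E\le m(s)-G(1,1)\le-(1-s)m'(s)-r(s).
\end{equation}
In particular $m'(0)\le-E$. Hence
$F(v)\le m(\tau)\le F(u)-\tau E+\frac{\tau^2}2N_1^2$, which is~\eqref{compare} with
$\Lambda=N_1^2$. If (P4) and (P5) hold on $\B$, then
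\[
 (1+\tau)F(v)\le(1+\tau)\,G\Big(\frac\tau{1+\tau},0\Big)\le G(0,-\tau)+\tau G(1,1)
 \le F(u)+\frac{\tau^2}2N_2^2+\tau F(w),
\]
which is~\eqref{compare} with $\Lambda=N_2^2$.

For~\eqref{logLambda} we first bound the variation of $r$. For $s,s',t\in[0,1]$, estimate
$G(s',t)$ from below by the tangent plane at $(s,0)$, and from above by~\eqref{descent}
at $(s',0)$. This gives
\[
 t\,\big(r(s)-r(s')\big)\le m(s')-m(s)-(s'-s)m'(s)+\tfrac12N_2^2t^2 .
\]
The choice $t=|s'-s|$ shows that $r$ is Lipschitz. At a point $s\in(0,1)$ where $r'$ and
$m''$ exist, take $t=\lambda(s'-s)$ with $\lambda>0$ and let $s'\downarrow s$. We get
$-\lambda r'(s)\le\frac12m''(s)+\frac12\lambda^2N_2^2$. Optimizing over $\lambda$ yields
\begin{equation}\label{mixed}
 -r'\le N_2\sqrt{m''}\qquad\text{almost everywhere on }[0,1].
\end{equation}

Let $s_0$ be the first zero of $m'$ in $[0,1]$, or $s_0=1$ if there is none. Put
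$p(s)=-m'(\min\{s,s_0\})\ge0$ and $\kappa=-p'$, so that $0\le\kappa\le N_1^2$ almost
everywhere. Then $\int_0^\tau p=m(0)-m(\min\{\tau,s_0\})\le\delta$. Moreover,
\begin{equation}\label{path}
 E\le p(s)+N_2\int_0^s\sqrt\kappa\qquad\text{for all }s\in[0,1].
\end{equation}
For $s\le s_0$ this follows from~\eqref{tangent} and~\eqref{mixed}, and for $s\ge s_0$
the right-hand side is constant. Integration by parts and Fubini's theorem give
\begin{align*}
 2\int_{\tau/2}^\tau p&=\int_0^\tau p-\int_0^\tau\min\{s,\tau-s\}\,\kappa(s)\,ds,\\
 2\int_{\tau/2}^\tau\Big(\int_0^s\sqrt\kappa\Big)ds
 &=\int_0^\tau\min\{\tau,2(\tau-s)\}\sqrt{\kappa(s)}\,ds .
\end{align*}
Integrating~\eqref{path} over $[\tau/2,\tau]$ and multiplying by two, we thus obtain
\[
 \tau E-\delta\le\int_0^{\tau/2}\big(\tau N_2\sqrt\kappa-s\kappa\big)\,ds
 +\int_{\tau/2}^\tau(\tau-s)\big(2N_2\sqrt\kappa-\kappa\big)\,ds .
\]
Since $2N_2\sqrt\kappa-\kappa\le N_2^2$, the second integral is at most
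$\tau^2N_2^2/8$. For the first, put $s_1=\tau/(2\sqrt K)$. By Young's inequality,
\[
 \tau N_2\sqrt\kappa-s\kappa\le
 \begin{cases}
  \tau^2N_2^2/(4s_1)+(s_1-s)N_1^2,&0\le s\le s_1,\\
  \tau^2N_2^2/(4s),&s_1\le s\le\tau/2.
 \end{cases}
\]
The first integral is therefore at most
$\frac{\tau^2}8\big(2N_2^2+N_1^2/K+N_2^2\ln K\big)$. Adding the two bounds
proves~\eqref{compare} with~\eqref{logLambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constrained}]
Let $i=1$ and $j=2$. The factor $1-a_1$ is~\eqref{own}. For the other factor, we claim
that for each $w\in D$, \eqref{compare} holds with some $\Lambda$ satisfying
\begin{equation}\label{gammaLambda}
 \gamma\Lambda\le\sigma\|w-u\|^2 .
\end{equation}
In case (a), use~\eqref{logLambda} with $K=a_2/a_1$. Both $a_1N_1^2$ and $a_2N_2^2$ are
at most $\sigma\|w-u\|^2$, so $a_2\Lambda\le(1+\frac14\ln K)\,\sigma\|w-u\|^2$. In cases
(b) and (c), take $\Lambda=(q_1N_1^2+q_2N_2^2)/(q_1+q_2)$, which
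satisfies~\eqref{gammaLambda} by~\eqref{admissible}. In case (b) it is a convex
combination of $N_1^2$ and the value~\eqref{logLambda} for $K=1$. In case (c) it is a
convex combination of $N_1^2$ and $N_2^2$. This proves the claim.

Now choose $w=u-td$, where $d=u-\bar u$ and $t\in(0,1)$. By~\eqref{ray},
$E\ge tF(u)-\delta+\frac\sigma2t(1-t)\|d\|^2$. Together with~\eqref{compare}
and~\eqref{gammaLambda}, this gives
\[
 (1+\tau)\,\delta\ge\tau tF(u)+\frac{\sigma\tau t}2\Big(1-t-\frac{\tau t}\gamma\Big)\|d\|^2 .
\]
For $\tau=\sqrt\gamma$ and $t=\sqrt\gamma/(1+\sqrt\gamma)$ the last term vanishes. Hence
$\delta\ge\gamma(1+\sqrt\gamma)^{-2}F(u)$, and Lemma~\ref{lem:linear} finishes the proof.
\end{proof}

\begin{remark}[Comparison to the literature]
For $a_1=10^{-4}$ and $a_2=10^{-2}$, the estimate of~\cite{Both} guarantees that an
update of the first block removes the fraction $10^{-4}$ of the gap. Under the same
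assumptions, (a) guarantees more than $4\cdot10^{-3}$. In cases (b) and (c) the
half-step factor is $1-(q_1+q_2)+O((q_1+q_2)^{3/2})$, which is optimal to leading order
by Proposition~\ref{prop:sharp}. For the canonical product norm and small $a_1,a_2$, the
exponent in~\eqref{both} is thus asymptotically doubled under arbitrary block
constraints, provided that $\frac13\le L_1/L_2\le3$ or that $f$ is block-smooth on $\B$.
\end{remark}

\subsection{Examples with active constraints}

The logarithm in (a) cannot be avoided, even for strongly convex $f$ on $\R^2$.

\begin{proposition}[Sharpness of the logarithm]
Fix $\nu>1$. For $\varepsilon>0$ there is a problem on $\R\times\R$ satisfying
{\rm(P1)--(P8)} with $\Omega=D$ such that, as $\varepsilon\to0$,
\[
 a_1\sim\frac\varepsilon{\nu^2},\qquad a_2\sim\varepsilon,\qquad
 \frac{H^0-H^{1/2}}{H^0-H^\star}\sim\frac{a_2}{1+\frac14\ln(a_2/a_1)} .
\]
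\end{proposition}

\begin{proof}
Put $b=1/(2+\ln\nu)$ and $P=2\nu b$. Let $\omega(p)$ equal $1$ on $[0,b]$, $b/p$ on
$[b,\nu b]$, and $1/\nu$ on $[\nu b,P]$. This function is continuous and non-increasing,
with
\[
 \int_0^P\omega(p)\,dp=1,\qquad\int_0^Pp\,\omega(p)^2\,dp=b .
\]
For $x\in\R^2$ define
\[
 \Gamma(p,x)=x_1-1+(1-x_2)\,\omega(p)+\varepsilon\int_p^P\omega^2,\qquad
 \phi(x)=\max_{0\le p\le P}\int_0^p\Gamma(z,x)\,dz .
\]
As a maximum of affine functions that include $0$, the function $\phi$ is convex and
non-negative. Let $g_1=0$ and let $g_2$ be the indicator function of $(-\infty,1]$. For
$x\in D$, the function $\Gamma(\cdot,x)$ is strictly decreasing, so the maximizer $p$ is
unique. Hence $\phi$ is differentiable at $x$, with
$\nabla\phi(x)=(p,-\int_0^p\omega)$.

Suppose that $x,x'\in D$ have maximizers $p<p'$. Then $\Gamma(p,x)\le0\le\Gamma(p',x')$.
Subtracting, and using $\omega(p)\ge\omega(p')$ and $x_2\le1$, we get
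\[
 (x_1'-x_1)+(x_2-x_2')\,\omega(p')\ge\varepsilon\int_p^{p'}\omega^2
 \ge\varepsilon\,\omega(p')\int_p^{p'}\omega\ge\frac\varepsilon{\nu^2}(p'-p).
\]
Setting $x_2=x_2'$ or $x_1=x_1'$ shows that $\phi$ has block Lipschitz constants
$\nu^2/\varepsilon$ and $1/\varepsilon$ on $D$. Now let
\[
 \|x\|^2=x_2^2+\varepsilon^{-1/2}(x_1-x_2)^2,\qquad f(x)=\tfrac12\|x\|^2+\phi(x).
\]
Then (P1)--(P8) hold with $\sigma=1$, $\beta_1=(1+\sqrt\varepsilon)^{-1}$, $\beta_2=1$,
$L_1=\nu^2\varepsilon^{-1}+\varepsilon^{-1/2}$ and
$L_2=\varepsilon^{-1}+\varepsilon^{-1/2}+1$. This gives the asymptotics of $a_1$ and
$a_2$.

At $x^0=(1,1)$ the maximizer is $P$. Thus $\nabla_2f(x^0)=0$, so $x^0$ is a valid initial
point, and $H^0=\frac12+\varepsilon b$. Since $x_2^{1/2}=1$, we have
$H^{1/2}\ge\frac12$. Since $\Gamma(\cdot,0)\le\Gamma(\cdot,x^0)$, we have
$H^\star\le\phi(0)\le\varepsilon b$. Consequently
\[
 \frac{H^0-H^{1/2}}{H^0-H^\star}\le2\varepsilon b=\frac{\varepsilon}{1+\frac14\ln\nu^2}.
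\]
The matching lower bound is Theorem~\ref{thm:constrained}(a).
\end{proof}

So the half-step estimate~\eqref{half} fails without the condition on $\Omega$. The same
is true of the estimate (i) for a full sweep.

\begin{remark}
Let $g_1,g_2$ be the indicator functions of $[0,\frac12]$ and $[0,\frac14]$, let
$0<\varepsilon\le\frac15$, and let
$f(x)=x_1^2(1-x_2)+\frac12x_2^2-\varepsilon x_1x_2$ near $D$. The Hessian is positive
definite on a slightly larger box, so the supremum of the tangent planes over that box
extends $f$ to a finite convex function on $\R^2$. We have $X=\{0\}$ and, on $D$,
\[
 \ip{\nabla f(x)}{x}-f(x)\ge\tfrac12\|x\|^2,\qquad
 \|x\|^2:=x_1^2+x_2^2-2\varepsilon x_1x_2 .
\]
Thus $\sigma=1$, $\beta_i=1-\varepsilon^2$, $L_1=2$, $L_2=1$, and
$\max\{a_1,a_2\}=1-\varepsilon^2$. From $x^0=(\frac12,\frac14)$ we get $H^0<\frac14$ and
$x_1^1=\varepsilon/6$. Since $f(x)\ge\frac12x_1^2$ on $D$, it follows that
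$H^1/H^0>\varepsilon^2/18>\varepsilon^4=(1-\max\{a_1,a_2\})^2$.
\end{remark}

\section{Conclusions}

Each half-step of alternating minimization benefits from the conditioning of both
blocks. When smoothness and quasi-strong convexity hold on the whole space, its exact
worst-case factor is $(1-q_1)(1-q_2)$. In that setting, non-smooth terms, non-unique
minimizers and non-Hilbertian norms produce no case worse than a quadratic in two
variables.

When the assumptions hold only on the feasible set, the update of the worse block can
lose a logarithmic factor, which we have identified to leading order. The exact factor
for a full sweep in that setting is not determined here, since our example does not make
two consecutive half-steps extremal.

\end{document}
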